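# Preference-Based Sequential Teaching: A Short Proof of the Linear Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In algorithmic machine teaching, a teacher chooses labeled examples that lead a learner to a target hypothesis. Mansouri, Chen, Vartanian, Zhu, and Singla (2019) proved that every finite class of VC dimension $d\ge1$ has a collusion-free sequential learner who can be taught any target with $d$ examples. Their proof develops a partition lemma for minimal distinguishing sets and applies it inside a recursive procedure. We obtain the same bound from one short induction on the number of instances. The induction gives each hypothesis its own version space, and the learner is then defined by a single formula. We also prove the other assertion of their theorem, a quadratic bound for local preferences, by a condensed form of an argument of Hu, Wu, Li, and Wang.

## 1 Introduction

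The number of examples needed to teach a hypothesis depends on how the learner responds to them. A central question in machine teaching is which learners keep this number close to the VC dimension $d$ of the class [12].

Batch learners respond only to the set of examples received. They include the worst-case [4], recursive [13], and non-clashing [7] models. Hu et al. [6] proved an $O(d^2)$ bound for recursive teaching, and a recent preprint of Hanneke and Shaeiri [5] shows that this order is optimal for both recursive and non-clashing teaching. A batch bound of $d$ is known under different requirements against collusion [10].

Sequential learners may also take their current hypothesis into account [1]. Mansouri et al. [8] (extended in [9]) described both kinds of learner through preference functions. Their main result [8, Theorem 3] bounds the teaching complexity by $O(d^2)$ for the family $\Sigma_{\mathsf{local}}$ and by $O(d)$ for the family $\Sigma_{\mathsf{lvs}}$. The first bound is inherited from [6]. The second, which they prove with constant $1$, is the substance of the theorem.

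The proof of the linear bound in [8] is the only one we know of. It works with *compact-distinguishable sets*, that is, minimal sets of instances that tell the hypotheses apart. A partition lemma [8, Lemma 4] peels off one subclass per instance, and has to show that each subclass is nonempty and that minimality survives each removal. A second lemma [8, Appendix D.2] uses minimality to show that different examples give different version spaces. An outer recursion then chooses a new minimal set in each subclass and fills in the preference values.

The present paper contributes the following.

- We prove the linear bound by a single induction with a two-way split (§5.2). It needs no minimality, no multiway partition, and no outside result.
- We give the learner in closed form. She consults her current hypothesis only to keep it while it is consistent.
- We include a short proof of the quadratic bound (§4 and Appendix A), so that the whole theorem is proved here. That argument is due to Hu et al. [6]; we only fix its parameters to shorten the calculations.

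The split itself is not new. It is the usual inductive step for the Sauer–Shelah lemma [11], it appears in the work of Floyd and Warmuth [3], and it produces the first block of the partition in [8]. The simplification comes from making distinctness of *all* the version spaces part of the induction hypothesis. The pairs of hypotheses that define the split already witness this distinctness, which makes compact-distinguishable sets unnecessary.

## 2 The Teaching Model

The model in this section and the next is that of [8].

**The teaching domain.** Let $\mathcal H$ be a finite class of functions from an instance set $\mathcal X$ to $\{0,1\}$. An example $z=(x,y)$ is *consistent* with $h$ if $h(x)=y$, and otherwise *contradicts* $h$. For $H\subseteq\mathcal H$ and a set $Z$ of examples, the *version space* $H(Z)$ consists of the members of $H$ consistent with all of $Z$.

Write $H_{|X}$ for the set of restrictions, or *patterns*, of members of $H$ on $X\subseteq\mathcal X$. The class $H$ *shatters* $X$ if every labeling of $X$ occurs in $H_{|X}$. Throughout, $d$ is the VC dimension of $\mathcal H$, the largest size of a set it shatters. We exclude the trivial case $|\mathcal H|=1$, so $d\ge1$.

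**Learner's preference function.** A learner is specified by a function $\sigma:\mathcal H\times2^{\mathcal H}\times\mathcal H\to\mathbb R$. The value $\sigma(h';V,h)$ scores the candidate $h'$ when the version space is $V$ and the current hypothesis is $h$. Lower scores are preferred.

**Interaction protocol and teaching objective.** The learner begins at a given $h_0\in\mathcal H$. In round $t\ge1$ the teacher supplies an example $z_t$ consistent with the target $h^\star$, and the learner moves to

$$
h_t\in\operatorname*{arg\,min}_{h'\in V_t}\sigma(h';V_t,h_{t-1}),
\qquad V_t=\mathcal H(\{z_1,\dots,z_t\}).
$$

The teacher sees $h_t$, and the process stops once $h_t=h^\star$.

## 3 The Complexity of Teaching

### 3.1 Teaching Dimension

Let $\mathsf{TD}_{\mathcal X,\mathcal H,h_0}(\sigma)$ be the least number of rounds within which the teacher can reach any given target, however the learner breaks ties. At least one round is played, even when $h^\star=h_0$. For a family $\Sigma$, put

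$$
\Sigma\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}
=\min_{\sigma\in\Sigma}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}(\sigma).
$$

### 3.2 Collusion-free Preference Functions

**Definition 1 ([8]).** A preference function $\sigma$ is *collusion-free* if the following holds. Whenever $\hat h$ is the unique minimizer of $\sigma(\cdot\,;V_t,h_{t-1})$ on $V_t$, it is also the unique minimizer of $\sigma(\cdot\,;V_t(S),\hat h)$ on $V_t(S)$, for every set $S$ of examples consistent with $\hat h$.

## 4 Preference-based Batch Models

The only batch family we need is $\Sigma_{\mathsf{global}}$, which consists of the collusion-free functions $\sigma(h';V,h)$ that depend on $h'$ alone.

**Theorem 1 (Hu et al. [6], with a larger constant).** For all $\mathcal X,\mathcal H,h_0$,

$$
\Sigma_{\mathsf{global}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}\le64d^2.
$$

Appendix A contains a complete proof. The linear bound below does not depend on it.

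## 5 Preference-based Sequential Models

### 5.1 Families of Preference Functions

The family $\Sigma_{\mathsf{local}}$ consists of the collusion-free functions $\sigma(h';V,h)$ that do not depend on $V$. The family $\Sigma_{\mathsf{lvs}}$ consists of all collusion-free functions. Thus $\Sigma_{\mathsf{global}}\subseteq\Sigma_{\mathsf{local}}\subseteq\Sigma_{\mathsf{lvs}}$.

### 5.2 Complexity Results

The following is [8, Theorem 3] with explicit constants.

**Theorem 2.** For all $\mathcal X,\mathcal H,h_0$,

$$
\Sigma_{\mathsf{local}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}\le64d^2
\qquad\text{and}\qquad
\Sigma_{\mathsf{lvs}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}\le d.
$$

The linear bound rests on one lemma. Say that $X$ *distinguishes* $H$ if no two members of $H$ agree on all of $X$.

**Lemma 3.** Let $r\in H\subseteq\mathcal H$, and let $X$ be a finite set that distinguishes $H$. One can assign to each $h\in H$ a set $T(h)$ of examples, consistent with $h$ and with instances in $X$, such that:

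- **(a)** $H$ shatters the set of instances of each $T(h)$;
- **(b)** $T(r)=\emptyset$, and for $h\ne r$, the set $T(h)$ is obtained from some $T(p)$, $p\in H$, by adding one example that contradicts $p$;
- **(c)** the version spaces $H(T(h))$, $h\in H$, are pairwise distinct.

**Proof.** We use induction on $|X|$. If $X=\emptyset$, then $H=\{r\}$ and we set $T(r)=\emptyset$. Otherwise pick any $x\in X$, and put $X'=X\setminus\{x\}$ and $z=(x,1-r(x))$.

Call two distinct members of $H$ *twins* if they agree on $X'$. Twins differ at $x$, so the pairs of twins are disjoint, and exactly one member of each pair is consistent with $z$. Let $B$ be the set of these members, and let $A=H\setminus B$. Then $r\in A$, and $X'$ distinguishes both $A$ and $B$.

Induction applied to $(A,r,X')$ gives an assignment $T_A$. If $B=\emptyset$, we are done. Otherwise pick any $b\in B$, let $T_B$ be the assignment for $(B,b,X')$, and define

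$$
T(h)=\begin{cases}
T_A(h),&h\in A,\\
T_B(h)\cup\{z\},&h\in B.
\end{cases}
$$

*(a)* A set shattered by $A$ is shattered by $H$. If $B$ shatters $S\subseteq X'$, then the members of $B$ together with their twins shatter $S\cup\{x\}$.

*(b)* We have $T(r)=\emptyset$ and $T(b)=T(r)\cup\{z\}$, and $z$ contradicts $r$. Every other hypothesis inherits (b) from $T_A$ or $T_B$.

*(c)* For $h\in A$ we have $H(T(h))\cap A=A(T_A(h))$, and for $h\in B$ we have $H(T(h))\cap B=B(T_B(h))$. By induction, two hypotheses on the same side therefore get different version spaces. Now let $a\in A$ and $h\in B$. The set $H(T(h))$ contains $h$ but not its twin. The set $H(T(a))$ contains both or neither, because $T(a)$ uses only instances in $X'$. Hence these two sets differ. ∎

**Proof of Theorem 2.** The first bound follows from Theorem 1, since $\Sigma_{\mathsf{global}}\subseteq\Sigma_{\mathsf{local}}$. For the second, we (i) define the learner and (ii) give the teaching sequences.

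*Step (i).* Since $\mathcal H$ is finite, some finite set distinguishes it. Apply Lemma 3 with $H=\mathcal H$ and $r=h_0$, and set

$$
\sigma(h';V,h)=\begin{cases}
0,&h'=h,\\
1,&h'\ne h\text{ and }V=\mathcal H(T(h')),\\
2,&\text{otherwise}.
\end{cases}
\tag{5.1}
$$

The current hypothesis is the unique minimizer whenever it lies in $V$. Hence $\sigma$ is collusion-free.

*Step (ii).* We show, by induction on $|T(h)|$, that some ordering of $T(h)$ leads the learner from $h_0$ to $h$. For $h=h_0$ the empty sequence does so. Otherwise write $T(h)=T(p)\cup\{z\}$ as in (b). Since $z$ contradicts $p$, it is not in $T(p)$.

By induction, we can first present $T(p)$ so that the learner reaches $p$. We then present $z$. The version space becomes $\mathcal H(T(h))$, which contains $h$ and excludes $p$. In this version space $h$ has score $1$, and by (c) every other member has score $2$. So the learner moves to $h$.

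By (a), every target other than $h_0$ is thus taught with at most $d$ examples, all consistent with it. The target $h_0$ is taught by any one example consistent with it. ∎

Table 1 illustrates the construction on the Warmuth class [2], which has $d=2$.

| Hypothesis | Labels on $x_1,\dots,x_5$ | $T$, in teaching order | Version space (indices) |
|---|---|---|---|
| $g_1$ | 11000 | empty | all |
| $g_2$ | 01100 | $(x_3,1)$ | 2, 3, 7, 8, 10 |
| $g_3$ | 00110 | $(x_1,0)$ | 2, 3, 4, 7, 9 |
| $g_4$ | 00011 | $(x_2,0)$ | 3, 4, 5, 8, 10 |
| $g_5$ | 10001 | $(x_5,1)$ | 4, 5, 7, 9, 10 |
| $g_6$ | 11010 | $(x_4,1)$ | 3, 4, 6, 8, 9 |
| $g_7$ | 01101 | $(x_3,1),(x_5,1)$ | 7, 10 |
| $g_8$ | 10110 | $(x_3,1),(x_4,1)$ | 3, 8 |
| $g_9$ | 01011 | $(x_4,1),(x_5,1)$ | 4, 9 |
| $g_{10}$ | 10101 | $(x_2,0),(x_4,0)$ | 5, 10 |

*Table 1: Lemma 3 with $r=g_1$, always choosing $x$ and $b$ of least index.*

## 6 Discussion and Conclusion

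The linear bound needs little more than the standard proof of the Sauer–Shelah lemma. In Lemma 3, the instance $x$ occurs in $T(h)$ exactly when $h\in B$. By induction, different hypotheses receive different sets of instances, and (a) then gives $|H|\le\sum_{i\le d}\binom{|X|}{i}$. Checking (b) and (c) is all that turns this count into a teaching strategy.

Like the learner in [8], the learner (5.1) is of win-stay, lose-shift type. When she has to shift, her preferences depend on the version space alone. The remaining use of the current hypothesis cannot be dropped: collusion-free functions that ignore it give non-clashing teaching [8, Theorem 1], which needs $\Omega(d^2)$ examples on the classes of [5]. Our argument does not settle whether one can instead drop the dependence on the version space, that is, whether $\Sigma_{\mathsf{local}}$ admits a linear bound.

## A Supplementary Materials for §4

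The following lemma and its proof specialize the recursion of Hu et al. [6] to growth rate $3/2$.

**Lemma 4.** Let $m\ge1$ and $\emptyset\ne H\subseteq\mathcal H$. Suppose that $|H_{|X}|\le(3/2)^m$ whenever $|X|\le m$. Then $|H(Z)|=1$ for some set $Z$ of at most $m(m-1)$ examples.

**Proof.** We use induction on $m$. For $m=1$, all members of $H$ agree on every instance, so $|H|=1$ and $Z=\emptyset$ works.

Suppose that $H$ satisfies the assumption for $m+1$. Choose examples $z_1,\dots,z_{2m}$, with repetition allowed, so that their version space $V$ in $H$ is nonempty and as small as possible. Since $2m+m(m-1)=(m+1)m$, it suffices to show that $V$ satisfies the assumption for $m$.

Let $|X|\le m$ and $q=|V_{|X}|$. We may assume $q\ge2$. View each pattern $P\in V_{|X}$ as a set of at most $m$ examples, and say that $P$ *forces* $i$ if every member of $H(P)$ is consistent with $z_i$.

No pattern $P$ forces $m$ indices. Otherwise, replacing those $m$ examples by $P$ would give at most $2m$ examples with version space $V(P)$. This is a nonempty proper subset of $V$, contrary to the choice of $V$.

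By averaging, some index $i$ is left unforced by at least $q/2$ patterns. Write $z_i=(x,y)$. All $q$ patterns occur in $H$ together with label $y$ at $x$, and at least $q/2$ of them also occur with label $1-y$. Therefore

$$
\tfrac32\,q\le|H_{|X\cup\{x\}}|\le(3/2)^{m+1},
$$

so $q\le(3/2)^m$. ∎

**Proof of Theorem 1.** The Sauer–Shelah lemma [11] gives $|\mathcal H_{|X}|\le(em/d)^d$ whenever $m\ge d$ and $|X|\le m$. Since $8e<(3/2)^8$, Lemma 4 applies with $m=8d$ to every nonempty subclass of $\mathcal H$.

Repeatedly remove the hypothesis that Lemma 4 singles out. This lists $\mathcal H$ as $g_1,\dots,g_N$, where $g_i$ is the only member of $\{g_i,\dots,g_N\}$ consistent with a set $Z_i$ of at most $64d^2$ examples. If $Z_i$ is empty, add one example consistent with $g_i$.

Set $\sigma(g_i;V,h)=-i$. A unique minimizer remains the unique minimizer in every subset containing it, so $\sigma\in\Sigma_{\mathsf{global}}$. After $Z_i$ is presented, the version space contains $g_i$ and no $g_j$ with $j>i$. The learner therefore selects $g_i$. ∎
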